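\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\SW}{\mathsf{SW}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\title{Rounding Discrete Single-Parameter Auctions\\ in Dominant Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-parameter auctions with $n$ bidders whose values are independent and have finite supports, and whose feasible allocations form an integral polytope in $[0,c]^n$. Giannakopoulos and Hahn showed that a linear combination of revenue and welfare is maximized, among all Bayesian incentive compatible (BIC) auctions, by one that is integral and dominant-strategy incentive compatible (DSIC).

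We extend this, with a vanishing error, from optimal auctions to \emph{all} BIC auctions. Suppose that $c$ is fixed and that the probability of each value is bounded away from one. Then every BIC auction is matched by a single integral, exactly DSIC auction, which preserves the interim allocation of every type of every bidder up to a small relative error, plus an additive error of any prescribed inverse-polynomial size. Interim utilities and payments obey corresponding bounds. The relative error is $O(\log n/n)$ for all $0$-$1$, totally unimodular and packing constraints, and we show that this rate is optimal for each of these classes. For arbitrary integral polytopes we obtain $O(\sqrt{\log n/n})$. In the $0$-$1$ case the allocation is found by scanning a fixed, possibly long, list of price vectors until one clears the market.
\end{abstract}

\section{Introduction}

Myerson's optimal auction~\cite{Myerson} is much simpler than the space of mechanisms from which it is selected. The seller is allowed to run lotteries, and has to make truthful bidding optimal only on average over the other bids. The optimum uses neither freedom: it is deterministic, and truthful in dominant strategies. Both properties are valuable. The outcome of a deterministic auction can be checked from the bids alone, and a dominant strategy does not depend on what a bidder believes about her competitors.

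Giannakopoulos and Hahn~\cite{GH} develop this theory for finite value spaces and general feasibility constraints. Their main theorem concerns linear combinations of revenue and welfare. For these objectives, an optimal dominant-strategy incentive compatible (DSIC) auction is also optimal among Bayesian incentive compatible (BIC) auctions, and one can be found by maximizing ironed virtual welfare. If the constraints are totally dual integral (TDI), it can be taken to be integral.

The restriction on the objective matters. A seller may have to guarantee every bidder some chance of being served, or may care about the worst-off participant. The best BIC auction is then typically a lottery. Writing it as a mixture of integral auctions does not remove the randomness, since each auction in the mixture may violate the guarantees badly.

Our goal is to determine how much is lost by insisting on integrality and dominant strategies \emph{together}, whatever the seller wants to achieve at the interim stage. We take an arbitrary BIC auction and ask how closely one integral DSIC auction can reproduce it, for all bidders and all values at once.

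\subsection{Related Work}

Optimal auctions for discrete values were studied by Bergemann and Pesendorfer~\cite{BP} and Elkind~\cite{Elkind}, and through duality by Cai, Devanur and Weinberg~\cite{CDW} and in~\cite{GH}.

Each of our two requirements is well understood on its own. Manelli and Vincent~\cite{MV} and Gershkov et al.~\cite{GGKMS} show that, with independent one-dimensional types and linear utilities, every BIC mechanism has an equivalent DSIC mechanism, which is randomized in general; Whitmeyer~\cite{Whitmeyer} delimits the preferences for which this holds. Chen, He, Li and Sun~\cite{CHLS} show that, with atomless priors, every BIC mechanism has an equivalent deterministic mechanism, which is only BIC in general. Extreme-point arguments~\cite{KMS,GK,YY} deliver both properties for linear or convex objectives.

For arbitrary auctions the two requirements conflict. Yang and Yang~\cite{YY} prove an anti-equivalence theorem for two agents and two alternatives, and Liu et al.~\cite{Liu} show that deterministic DSIC single-item auctions can fail to implement a BIC interim allocation. Diakonikolas et al.~\cite{DPPS} had observed that the revenue--welfare frontier of deterministic auctions need not be convex. These are the works closest to ours. To our knowledge, it was not known that the conflict disappears as the number of bidders grows, uniformly over feasibility constraints, or at what rate.

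Using the bids as a source of randomness is an idea of Aggarwal et al.~\cite{AFGHIS}, who derandomize digital goods auctions. The rate $\log n/n$ is that of collective coin flipping: it is attained by the tribes function of Ben-Or and Linial~\cite{BL}, and it is optimal by~\cite{KKL,BKKKL}. Our price lists can be seen as a version of tribes adapted to a feasibility constraint and to a prescribed interim rule. We also use the exponential mechanism~\cite{MT,HK}, maximum-entropy duality (see~\cite{SV}), correlated sampling with exponential clocks~\cite{KT,BNS}, and randomized response~\cite{Warner}.

\subsection{Our Results}

Throughout, values are independent with finite supports, and the feasibility space is an integral polytope in $[0,c]^n$. In Section~\ref{sec:prelim} we measure the uncertainty in the market by its \emph{dispersion} $D$, the expected number of bidders who do not have their most likely value. Some uncertainty is necessary: if all values are known, an integral auction is a single outcome. We ask for an integral DSIC auction that changes each interim allocation $A_i(t)$ by at most $\varepsilon A_i(t)+\gamma$. The relative form keeps the guarantee meaningful when each bidder wins rarely.

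Section~\ref{sec:binary} treats $0$-$1$ constraints, which need not be downward closed. Theorem~\ref{th:binary} shows that a dispersion of order $\varepsilon^{-1}\log(n/\gamma)$ suffices, regardless of the support sizes. For $D=\Omega(n)$ and inverse-polynomial $\gamma$, this gives $\varepsilon=O(\log n/n)$. For a public project no better rate is possible, under any independent priors. The error becomes exponentially small if a constant fraction of the bidders have interim allocations that are far from constant.

Section~\ref{sec:general} contains our main result, Theorem~\ref{th:general}. The same bound holds for all box-integer polytopes, which include totally unimodular systems, and for all packing polytopes, with only a logarithmic dependence on $c$. For every other integral polytope, a dispersion of order $c^2\varepsilon^{-2}\log(cn/\gamma)$ suffices. Section~\ref{sec:application} applies this to selling network capacity under service guarantees.

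All upper bounds come from a \emph{random} integral DSIC auction whose interim allocation has a small bias and a very small variance, so that some realization is accurate everywhere. The variance is small because the outcomes at two typical bid profiles are almost independent. The difficulty is to achieve this while keeping every realization monotone. With the bias set to zero, the construction recovers the exact statements of~\cite{GH} on integrality and on DSIC versus BIC, for bounded integral settings and every $n$.

We leave two questions open. We do not know whether the rate for arbitrary integral polytopes is tight. Also, our results assert existence, and we make no claim of efficient computation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Notation}

\paragraph{Settings}
There are $n\ge 2$ bidders. The value $v_i$ of bidder $i$ is drawn independently from a finite set $V_i\subseteq\R_+$, with probabilities $f_i(t)>0$. We write $V=\prod_i V_i$. The feasibility space is a polytope $\cA\subseteq[0,c]^n$ with integer vertices, where $c\ge1$. Thus $\cA=\conv X$, for $X=\cA\cap\Z^n$. Every bounded TDI system of non-negative allocations with an integer right-hand side defines such a polytope~\cite{Schrijver}. We call $\cA$
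\begin{itemize}
\item \emph{binary}, if $\cA\subseteq[0,1]^n$, in which case we take $c=1$;
\item \emph{box-integer}, if $\{a\in\cA: l\le a\le u\}$ has integer vertices for all $l,u\in\Z^n$;
\item \emph{packing}, if $a\in\cA$ and $0\le a'\le a$ imply $a'\in\cA$.
\end{itemize}
Binary polytopes are box-integer. So are those given by a totally unimodular matrix and an integer right-hand side~\cite{Schrijver}.

\paragraph{Auctions}
An auction $M$ has an allocation rule $a:V\to\cA$ and a payment rule $p:V\to\R^n$. It is \emph{integral} if $a(v)\in X$ for all $v$. Its interim allocation, payment and utility are
\[
A_i(t)=\E\, a_i(t,v_{-i}),\qquad P_i(t)=\E\, p_i(t,v_{-i}),\qquad U_i(t)=tA_i(t)-P_i(t).
\]
Its revenue is $\Rev(M)=\sum_i\E P_i(v_i)$ and its welfare is $\SW(M)=\sum_i\E[v_iA_i(v_i)]$. For a second auction $\hat M$ we use the same letters with hats.

\paragraph{Dispersion}
Let $\delta_i=1-\max_t f_i(t)$ and $D=\sum_i\delta_i$. Note that $\sum_{j\ne i}\delta_j\ge D-1$ for all $i$. For each bidder we fix a non-decreasing function $h_i:V_i\to\{0,1\}$ such that two independent draws $s,s'$ of her value satisfy
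\begin{equation}\label{eq:cut}
\Pr[h_i(s)\ne h_i(s')]\ge\delta_i/2 .
\end{equation}
To find one, take a median $m$. The probabilities of $v_i<m$ and of $v_i>m$ are at most $1/2$ and sum to at least $\delta_i$. So one of them, say $x$, lies in $[\delta_i/2,1/2]$. Cutting on that side of $m$ separates $s$ from $s'$ with probability $2x(1-x)\ge x$.

\subsection{Incentive Compatibility}

As in~\cite{GH}, participation constraints are part of truthfulness. An auction is \emph{DSIC} if, for all $i$, all $t,t'\in V_i$ and all $v_{-i}$,
\[
t\,a_i(t,v_{-i})-p_i(t,v_{-i})\ge\max\{0,\;t\,a_i(t',v_{-i})-p_i(t',v_{-i})\}.
\]
It is \emph{BIC} if $U_i(t)\ge\max\{0,\,tA_i(t')-P_i(t')\}$ for all $i,t,t'$. An allocation rule is \emph{monotone} if each $a_i$ is non-decreasing in $v_i$.

\begin{definition}[Matching]
An auction $\hat M$ \emph{$(\varepsilon,\gamma)$-matches} $M$ if, for all $i$ and $t\in V_i$, writing $\Delta=\varepsilon A_i(t)+\gamma$,
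\[
|\hat A_i(t)-A_i(t)|\le\Delta,\qquad |\hat U_i(t)-U_i(t)|\le t\Delta,\qquad |\hat P_i(t)-P_i(t)|\le 2t\Delta .
\]
\end{definition}

With discrete values, allocations do not determine payments. Still, it is enough to control the allocations. The following standard fact is proved in Appendix~\ref{app:payments}.

\begin{lemma}[Payments]\label{lem:payments}
Let $M$ be BIC. Then every $A_i$ is non-decreasing. Moreover, there are weights $w_i(t,s)\ge0$, with $\sum_{s\le t}w_i(t,s)\le t$, such that every monotone rule $\hat a$ has DSIC payments for which
\[
\hat U_i(t)-U_i(t)=\sum_{s\le t}w_i(t,s)\bigl(\hat A_i(s)-A_i(s)\bigr).
\]
In particular, if $|\hat A_i(t)-A_i(t)|\le\varepsilon A_i(t)+\gamma$ for all $i,t$, then $\hat M$ $(\varepsilon,\gamma)$-matches $M$.
\end{lemma}

\subsection{Roundings}

A \emph{target} is the interim allocation $A$ of some rule $a:V\to\cA$, such that every $A_i$ is non-decreasing. A \emph{$(\theta,\sigma)$-rounding} of $A$ is a random monotone rule $\hat a:V\to X$ such that, for all $i,t$,
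\[
e^{-\theta}A_i(t)\le\E\hat A_i(t)\le e^{\theta}A_i(t)\qquad\text{and}\qquad\Var\hat A_i(t)\le\sigma^2 .
\]
Here the mean and the variance refer to the choice of $\hat a$. There are finitely many integral rules, so the distributions over them form a compact set, on which these means and variances are continuous. We will use this to pass to limits. For $\gamma\in(0,1]$ we abbreviate
\[
\Lambda=\ln(3cn/\gamma).
\]

\begin{lemma}[Selection]\label{lem:selection}
Let $M$ be BIC, and let its interim allocation have a $(\theta,\sigma)$-rounding with $\theta\in[0,1]$. Then some rule in the support of the rounding gives an integral DSIC auction that $(2\theta,\eta)$-matches $M$, where $\eta=3(cn\sigma^2)^{1/3}$. If $\sigma^2\le c^2e^{-3\Lambda}$, then $\eta\le\gamma$.
\end{lemma}

\begin{proof}
Let $\bar A=\E\hat A$. We have $|\bar A_i(t)-A_i(t)|\le 2\theta A_i(t)$. By Lemma~\ref{lem:payments}, it suffices to find a realization with $|\hat A_i(t)-\bar A_i(t)|\le\eta$ for all $i,t$. This is trivial unless $0<\eta\le c$.

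Group the values $t$ of bidder $i$ according to $\lfloor2\bar A_i(t)/\eta\rfloor$. This gives at most $2c/\eta+1\le 3c/\eta$ intervals, and hence at most $6cn/\eta$ endpoints over all bidders. By Chebyshev's inequality, the probability that $|\hat A_i-\bar A_i|>\eta/2$ at some endpoint is at most $24cn\sigma^2/\eta^3<1$. Take a realization for which this does not happen. If $t$ lies in an interval with upper endpoint $r$, monotonicity gives
\[
\hat A_i(t)\le\hat A_i(r)\le\bar A_i(r)+\eta/2\le\bar A_i(t)+\eta .
\]
The lower bound is symmetric. Finally, $\sigma^2\le c^2e^{-3\Lambda}$ gives $\eta\le\gamma n^{-2/3}$.
\end{proof}

We bound variances through the identity
\begin{equation}\label{eq:variance}
\Var\hat A_i(t)=\E_{v,v'}\Cov\bigl(\hat a_i(v),\hat a_i(v')\bigr),
\end{equation}
where $v_i=v_i'=t$ and all other coordinates of $v$ and $v'$ are drawn independently.

Our roundings are built from \emph{races}. Give every element $\omega$ of a finite set $\Omega$ an independent exponential clock $T_\omega$ of rate one. For a probability vector $q$ on $\Omega$, the \emph{winner} $\omega_q$ is the element that minimizes $T_\omega/q(\omega)$ over the support of $q$. We always use finitely many vectors $q$ with the same clocks, so ties have probability zero. The next lemma is proved in Appendix~\ref{app:races}. Its last part is an elementary analogue of mixing bounds for max-stable fields~\cite{DE}.

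\begin{lemma}[Races]\label{lem:races}
Let $q,q'$ be probability vectors on $\Omega$.
\begin{enumerate}
\item[(a)] The winner $\omega_q$ has distribution $q$.
\item[(b)] Almost surely, if $\omega_q=\omega\ne\omega'=\omega_{q'}$, then $q(\omega')q'(\omega)<q(\omega)q'(\omega')$.
\item[(c)] Let $(Y_\omega)_{\omega\in\Omega}$ be random labels, independent of each other and of the clocks. For functions $\xi,\xi'$ with values in $[0,c]$,
\[
\Cov\bigl(\xi(\omega_q,Y_{\omega_q}),\,\xi'(\omega_{q'},Y_{\omega_{q'}})\bigr)\le c^2\sum_\omega\min\{q(\omega),q'(\omega)\}.
\]
\end{enumerate}
\end{lemma}

\section{Binary Auctions: a Price List Approach}\label{sec:binary}

We begin with settings in which each bidder is either served or not. An \emph{offer} is a pair $(a,\pi)$ of an outcome $a\in X$ and a price vector $\pi\in V$. It \emph{clears} at the profile $v$ if
\[
v_i\ge\pi_i\ \text{ whenever } a_i=1,\qquad\text{and}\qquad v_i\le\pi_i\ \text{ whenever } a_i=0 .
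\]
A \emph{price list} is an ordered list of offers, at least one of which clears at each profile. It selects the outcome of the first offer that clears.

Every price list is monotone. Indeed, suppose that bidder $i$ is served at $v$, but not at a profile $v'$ obtained by raising her value. The offer selected at $v$ serves her, so it also clears at $v'$. The offer selected at $v'$ does not serve her, so it also clears at $v$. Each of the two would then precede the other. A \emph{price list auction} is a price list with DSIC payments; these need not equal the listed prices.

\begin{mdframed}
\begin{theorem}[Rounding Binary Auctions]\label{th:binary}
Let $M$ be a BIC auction in a binary setting with independent, finitely supported values.
\begin{enumerate}
\item If $\varepsilon,\gamma\in(0,1]$ and $D\ge1+72\,\varepsilon^{-1}\ln(3n/\gamma)$, then some price list auction $(\varepsilon,\gamma)$-matches $M$.
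\item Let $G=\sum_j\E|A_j(s_j)-A_j(s_j')|$, where $s_j,s_j'$ are independent draws of the value of bidder $j$. Then some price list auction $\bigl(0,\,3n^{1/3}e^{-(G-1)/6}\bigr)$-matches $M$.
\item Suppose that either all bidders are served or none, and that $M$ serves them with probability $1/2$, free of charge. Whatever the priors, an integral DSIC auction that $(\varepsilon,\gamma)$-matches $M$ has $\varepsilon+\gamma\ge C\ln n/n$, for an absolute constant $C>0$.
\end{enumerate}
\end{theorem}
\end{mdframed}

We first replace $M$ by an exponential mechanism that responds slightly to every bidder. We then write that mechanism as a random price list, and show that even this slight response makes the outcomes at different profiles almost independent.

\subsection{Calibrating Scores}

This step works for every integral polytope, and we will use it again in Section~\ref{sec:general}. Given \emph{scores} $\psi_i:V_i\to\R$, write $\psi(v)=(\psi_i(v_i))_i$ and define a lottery on $X$ by
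\[
g_v(a)=\frac{e^{\psi(v)\cdot a}}{\sum_{b\in X}e^{\psi(v)\cdot b}} .
\]
Let $A^\psi$ be its interim allocation. Raising the score of bidder $i$ by $x\ge0$ reweights this lottery by $e^{xa_i}$. The mean of $a_i$ does not decrease, and no probability grows by more than a factor of $e^{cx}$. Hence
\begin{equation}\label{eq:tilt}
0\le\psi_i(t')-\psi_i(t)\le x\quad\Longrightarrow\quad A_i^\psi(t)\le A_i^\psi(t')\le e^{cx}A_i^\psi(t).
\end{equation}

\begin{lemma}[Calibration]\label{lem:calibration}
For every target $A$, every $\theta\in[0,1]$ and every $\zeta>0$, there are scores such that each $\psi_i-(\theta/c)h_i$ is non-decreasing and
\[
e^{-\theta}A_i(t)-\zeta\le A_i^\psi(t)\le e^\theta A_i(t)+\zeta\qquad\text{for all } i,t .
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the closed convex set of scores for which each $\psi_i-(\theta/c)h_i$ is non-decreasing. Put $\|\psi\|^2=\sum_i\E\,\psi_i(v_i)^2$ and
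\[
L(\psi)=\E\ln\sum_{b\in X}e^{\psi(v)\cdot b}-\sum_i\E[\psi_i(v_i)A_i(v_i)] .
\]
If the rule $a$ has interim allocation $A$, then the subtracted term equals $\E[\psi(v)\cdot a(v)]$. As $a(v)\in\conv X$, we get $L\ge0$.

For $\tau>0$, let $\psi$ minimize $L(\psi)+\frac\tau2\|\psi\|^2$ over $\Psi$. Comparison with a fixed point of $\Psi$ shows that $\tau\|\psi\|^2$ stays bounded as $\tau\to0$. So we can choose $\tau$ such that $|\tau\psi_i(t)|\le\zeta/3$ for all $i,t$. The partial derivative of the minimized function with respect to $\psi_i(t)$ is
\[
f_i(t)\bigl(A_i^\psi(t)-A_i(t)+\tau\psi_i(t)\bigr).
\]

Fix $i$ and $t$. Let $l\le t\le r$ be the endpoints of the maximal interval around $t$ on which $\psi_i-(\theta/c)h_i$ is constant. Slightly lowering $\psi_i(l)$ keeps us in $\Psi$, and so does slightly raising $\psi_i(r)$. By optimality and the monotonicity of $A_i$,
\[
A_i^\psi(l)-\zeta/3\le A_i(l)\le A_i(t)\le A_i(r)\le A_i^\psi(r)+\zeta/3 .
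\]
On this interval $\psi_i$ is non-decreasing and grows by at most $\theta/c$. By~\eqref{eq:tilt}, we have $e^{-\theta}A_i^\psi(r)\le A_i^\psi(t)\le e^\theta A_i^\psi(l)$. Since $e^\theta<3$, the claim follows.
\end{proof}

\subsection{Random Price Lists}

\begin{lemma}\label{lem:list}
Let $\cA$ be binary and let all scores $\psi_j$ be non-decreasing. There is a random price list with $\E\hat A=A^\psi$ and $\Var\hat A_i(t)\le\prod_{j\ne i}\rho_j$ for all $i,t$, where
\[
\rho_j=1-\tfrac12\,\E\Bigl[1-e^{-|\psi_j(s)-\psi_j(s')|/2}\Bigr]
\]
and $s,s'$ are independent draws of the value of bidder $j$.
\end{lemma}

\begin{proof}
Since $\psi_j$ is non-decreasing, taking successive differences gives non-negative weights $m_j^1,m_j^0$ on $V_j$ such that, for all $s\in V_j$,
\[
\sum_{\pi_j\le s}m_j^1(\pi_j)=e^{\psi_j(s)/2}\qquad\text{and}\qquad\sum_{\pi_j\ge s}m_j^0(\pi_j)=e^{-\psi_j(s)/2}.
\]
Give the offer $\omega=(a,\pi)$ the weight $m(\omega)=\prod_jm_j^{a_j}(\pi_j)$. List the offers of positive weight in increasing order of $T_\omega/m(\omega)$.

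The offers with outcome $a$ that clear at $v$ have total weight $\prod_je^{(a_j-1/2)\psi_j(v_j)}$. This is positive and, as a function of $a$, proportional to $g_v(a)$. Let $q_v$ be the normalized restriction of $m$ to the offers that clear at $v$. The list selects the winner $\omega_{q_v}$, so its outcome has distribution $g_v$. Thus $\E\hat A=A^\psi$.

For the variance, take $v,v'$ as in~\eqref{eq:variance}. By Lemma~\ref{lem:races}(c), the covariance is at most the probability that an offer drawn from $q_v$ also clears at $v'$. Given the outcome $a$ of that offer, its prices are independent. The clearing condition of bidder $j$ continues to hold with probability $r_j^{a_j}(v_j,v_j')$, where
\[
r_j^1(s,s')=\min\bigl\{1,e^{(\psi_j(s')-\psi_j(s))/2}\bigr\},\qquad r_j^0(s,s')=r_j^1(s',s).
\]
Let $R_j^b(s)=\E_{s'}\,r_j^b(s,s')$ for $b\in\{0,1\}$. Averaging over $v'$ gives
\begin{equation}\label{eq:collision}
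\Var\hat A_i(t)\le\sum_{a\in X}\E_{v_{-i}}\Bigl[g_v(a)\prod_{j\ne i}R_j^{a_j}(v_j)\Bigr].
\end{equation}
By symmetry $\E R_j^1=\E R_j^0$. Also $r_j^1(s,s')+r_j^0(s,s')=1+e^{-|\psi_j(s)-\psi_j(s')|/2}$. So both means equal $\rho_j$.

Now fix $a$. Order $V_j$ in the usual way if $a_j=1$, and in reverse if $a_j=0$. In these orders the product in~\eqref{eq:collision} is non-increasing in each coordinate. On the other hand,
\[
g_v(a)=\Bigl(\sum_{b\in X}e^{\psi(v)\cdot(b-a)}\Bigr)^{-1}
\]
is non-decreasing in each coordinate, because $b_j-a_j\le0$ if $a_j=1$, and $b_j-a_j\ge0$ if $a_j=0$. Harris's inequality~\cite{Harris} states that, under a product measure on totally ordered sets, a non-decreasing and a non-increasing function have non-positive covariance. The term of $a$ in~\eqref{eq:collision} is therefore at most $\E[g_v(a)]\prod_{j\ne i}\rho_j$. Summing over $a$ finishes the proof.
\end{proof}

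\begin{lemma}[Binary Rounding]\label{lem:binary}
In a binary setting, for every target $A$ and $\theta\in[0,1]$, there is a random price list such that, for all $i,t$,
\[
e^{-\theta}A_i(t)\le\E\hat A_i(t)\le e^\theta A_i(t)\qquad\text{and}\qquad\Var\hat A_i(t)\le\prod_{j\ne i}\Bigl(1-\frac{\theta\delta_j}{12}\Bigr).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:list} to the scores of Lemma~\ref{lem:calibration}. If $h_j(s)\ne h_j(s')$, then $|\psi_j(s)-\psi_j(s')|\ge\theta$. Since $1-e^{-\theta/2}\ge\theta/3$ on $[0,1]$, inequality~\eqref{eq:cut} gives $\rho_j\le1-\theta\delta_j/12$. Let $\zeta\to0$ and take a limit point of the resulting distributions over price list rules.
\end{proof}

\begin{proof}[Proof of Points 1 and 2 of Theorem~\ref{th:binary}]
For Point~1, use Lemma~\ref{lem:binary} with $\theta=\varepsilon/2$. The variance is at most $e^{-\varepsilon(D-1)/24}\le e^{-3\Lambda}$, so Lemma~\ref{lem:selection} applies.

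For Point~2, take $\theta=0$. Given the other values, the probability that $g_v$ serves bidder $j$ is either constant or of the form $1/(1+e^{b-\psi_j(v_j)})$. Raising her score by $x\ge0$ changes it by at most $\tanh(x/4)\le1-e^{-x/2}$. Hence
\[
\rho_j\le1-\tfrac12\,\E|A_j^\psi(s)-A_j^\psi(s')| .
\]
As $\zeta\to0$ we have $A^\psi\to A$. Each bidder contributes at most $1$ to $G$, so a limit point is a $(0,\sigma)$-rounding with $\sigma^2=e^{-(G-1)/2}$. Apply Lemma~\ref{lem:selection}.
\end{proof}

\subsection{Optimality of the Rate}

The \emph{influence} $I_i$ of bidder $i$ on a function $\chi:V\to\{0,1\}$ is the probability, over $v_{-i}$, that $\chi(\cdot,v_{-i})$ is not constant. We use the theorem of Bourgain et al.~\cite{BKKKL}, which extends that of Kahn, Kalai and Linial~\cite{KKL}: there is an absolute constant $C_0>0$ such that, under any product distribution and with $\mu=\E\chi$,
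\begin{equation}\label{eq:kkl}
\max_iI_i\ge C_0\min\{\mu,1-\mu\}\,\frac{\ln n}{n}.
\end{equation}

\begin{proof}[Proof of Point 3 of Theorem~\ref{th:binary}]
An integral DSIC auction gives all bidders the same allocation $\chi(v)\in\{0,1\}$, and $\chi$ is non-decreasing in every coordinate. Therefore
\[
I_i=\hat A_i(\max V_i)-\hat A_i(\min V_i)\le2(\varepsilon+\gamma).
\]
Either $\varepsilon+\gamma>1/4$, or $\mu\in[1/4,3/4]$ and~\eqref{eq:kkl} gives $\varepsilon+\gamma\ge C_0\ln n/(8n)$.
\end{proof}

\section{General Single-Parameter Auctions}\label{sec:general}

We now allow a bidder to receive several units.

\begin{mdframed}
\begin{theorem}[Rounding Single-Parameter Auctions]\label{th:general}
Let $M$ be a BIC auction for $n$ bidders with independent, finitely supported values, over an integral polytope $\cA\subseteq[0,c]^n$. Let $\varepsilon,\gamma\in(0,1]$.
\begin{enumerate}
\item The interim allocations and payments of $M$ are exactly those of a finite mixture of integral DSIC auctions. Hence, for every convex objective of $(A,P)$, some integral DSIC auction is at least as good as $M$.
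\item A single integral DSIC auction $(\varepsilon,\gamma)$-matches $M$ in each of the following cases:
\begin{enumerate}
\item $\cA$ is box-integer or packing, and $D\ge1+72\,\varepsilon^{-1}\ln(3cn/\gamma)$;
\item $\cA$ is arbitrary, and $D\ge1+800\,c^2\varepsilon^{-2}\ln(3cn/\gamma)$.
\end{enumerate}
\item For every $n$ there is a setting with $D=n/2$ that is binary, packing and totally unimodular, in which the objective $\min_{i,t}A_i(t)$ equals $1/2$ for some BIC auction, but is at most $1/2-C\ln n/n$ for every integral DSIC auction. Here $C>0$ is an absolute constant.
\end{enumerate}
\end{theorem}
\end{mdframed}

Revenue and welfare are linear in $(A,P)$. For bounded integral settings, Point~1 thus contains the first two points of the main theorem of~\cite{GH}: some optimal auction is integral, and optimal DSIC auctions are optimal BIC auctions. Point~1 can also be obtained by known extreme-point methods~\cite{KMS,GK}, and we do not claim it as new. Our contribution is Point~2, which removes the mixing and refers to no objective at all. Point~3 shows that, for $D=\Theta(n)$ and inverse-polynomial $\gamma\le1/n$, the rate in case~(a) cannot be improved, even for one natural concave objective.

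The price list argument does not carry over directly. It relied on every allocation being the largest or the smallest one that the bidder can get. We give three ways around this, starting with the most general.

\subsection{Arbitrary Integral Polytopes}

Here we attach to each outcome a noisy copy of the bits $h_j(v_j)$. A single bid affects this copy too weakly to overturn the scores, but two typical profiles produce very different copies.

\begin{lemma}\label{lem:arbitrary}
For every $\theta\in[0,1]$, every target has a $(\theta,\sigma)$-rounding with
\[
\sigma^2=c^2\exp\Bigl(-\frac{\theta^2(D-1)}{66c^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\beta=\theta/c$ and take the scores of Lemma~\ref{lem:calibration}. Let $\nu_v$ be the product distribution on $\{0,1\}^n$ under which $z_j=h_j(v_j)$ with probability $e^{\beta/2}/(1+e^{\beta/2})$. Run a race on $X\times\{0,1\}^n$ with
\[
q_v(a,z)=g_v(a)\,\nu_v(z),
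\]
and let $\hat a(v)$ be the first component of the winner. Then $\E\hat A=A^\psi$.

To check monotonicity, let $v'$ arise from $v$ by raising the value of bidder $i$. Put $x=\psi_i(v_i')-\psi_i(v_i)$ and $y=\beta\,(h_i(v_i')-h_i(v_i))$, so that $x\ge y\ge0$. Then
\[
\ln\frac{q_{v'}(a,z)}{q_v(a,z)}=xa_i+yz_i+\text{a constant independent of }(a,z).
\]
If the winner changes from $(a,z)$ to $(a',z')$, Lemma~\ref{lem:races}(b) gives $xa_i+yz_i<xa_i'+yz_i'$. If $a_i'\le a_i-1$, this would imply $x<y$. So $\hat a$ is almost surely monotone.

For the variance, let $d$ be the number of bidders with $h_j(v_j)\ne h_j(v_j')$. Then
\[
\sum_{a,z}\min\{q_v(a,z),q_{v'}(a,z)\}\le\sum_z\min\{\nu_v(z),\nu_{v'}(z)\}\le\sum_z\sqrt{\nu_v(z)\nu_{v'}(z)}=\cosh(\beta/4)^{-d}.
\]
Since $\cosh(\beta/4)\ge1+\beta^2/32$ and $\beta\le1$, this is at most $(1-\beta^2/33)^d$. By~\eqref{eq:cut}, \eqref{eq:variance} and Lemma~\ref{lem:races}(c),
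\[
\Var\hat A_i(t)\le c^2\prod_{j\ne i}\bigl(1-\beta^2\delta_j/66\bigr)\le\sigma^2 .
\]
Let $\zeta\to0$ and take a limit point.
\end{proof}

\subsection{Box-Integer Polytopes}

In the box-integer case we split the problem into binary ones that do not interact. Given a partition of each $V_i$ into intervals, called \emph{blocks}, a \emph{cell} is a product $Q=\prod_iQ_i$ of blocks. We write $Q(v)$ for the cell that contains $v$.

\begin{lemma}[Cells]\label{lem:cells}
Let $\cA$ be box-integer and let $A$ be a target. There are blocks, non-empty sets $X_Q\subseteq X$, and an allocation rule $x$ with interim allocation $A$, such that:
\begin{enumerate}
\item[(i)] any two points of $X_Q$ differ by at most one in each coordinate;
\item[(ii)] if $v'$ arises from $v$ by raising $v_i$ into another block, then $a_i\le a_i'$ for all $a\in X_{Q(v)}$ and $a'\in X_{Q(v')}$;
\item[(iii)] $x(v)\in\conv X_{Q(v)}$ for all $v$, and $x$ is monotone within each cell.
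\end{enumerate}
\end{lemma}

\begin{proof}
Consider the linear program that picks a lottery over $X$ at every profile, so as to minimize the expected squared Euclidean norm $\|a\|^2$, subject to having interim allocation $A$. It is feasible and bounded. Dualizing the interim constraints gives the function
\[
H(\varphi)=\E\max_{a\in X}\bigl(\varphi(v)\cdot a-\|a\|^2\bigr)-\sum_i\E[\varphi_i(v_i)A_i(v_i)]
\]
of scores $\varphi$. By LP duality $H$ attains its minimum, and for any minimizer, the optimal lotteries use only outcomes that attain the inner maximum.

Choose the minimizer with the least $\sum_i\E\,\varphi_i(v_i)^2$. Then each $\varphi_i$ is non-decreasing, by the usual ironing argument. If $t<t'$ and $\varphi_i(t)>\varphi_i(t')$, replace both scores by their $f_i$-weighted average. The first term of $H$ does not increase, by convexity and independence. The subtracted term does not decrease, since $A_i(t)\le A_i(t')$. The sum of squares strictly decreases, which is a contradiction.

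Let the blocks be the level sets of the $\varphi_i$. Let $X_Q$ be the set of maximizers of $\varphi(v)\cdot a-\|a\|^2$ over $X$, which is the same for all $v\in Q$. Adding the two optimality inequalities at $v$ and $v'$ gives $(\varphi_i(v_i')-\varphi_i(v_i))(a_i'-a_i)\ge0$, and hence~(ii).

For~(i), take $a,a'\in X_Q$ and let $y=(a+a')/2$. By box-integrality, $y$ is the mean of a random point $b\in X$ with $\lfloor y\rfloor\le b\le\lceil y\rceil$. For each $j$,
\[
\E b_j^2=y_j^2+\tfrac14\,\mathbf 1[a_j-a_j'\text{ is odd}]\le y_j^2+\tfrac14(a_j-a_j')^2=\tfrac12\bigl(a_j^2+a_j'^2\bigr).
\]
The inequality is strict if $|a_j-a_j'|\ge2$. In that case some realization of $b$ would be strictly better than the maximizers $a$ and $a'$, which is impossible.

For~(iii) we use the exchange argument of~\cite{GGKMS}. The optimal lotteries show that some rule $x$ has interim allocation $A$ and satisfies $x(v)\in\conv X_{Q(v)}$. Among these rules, choose one that minimizes $\E\|x(v)\|^2$. Suppose that $t<t'$ lie in one block of bidder $i$, and that $x_i(t,w)>x_i(t',w)$ for a profile $w$ of the others. As $A_i(t)\le A_i(t')$, the opposite strict inequality holds at some $w'$.

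Move the vectors $x(t,w)$ and $x(t',w)$ a fraction $\lambda$ of the way towards their $f_i$-weighted average, and do the same at $w'$ with a fraction $\lambda'$. Each vector stays in the convex hull belonging to its cell. The interim allocations of the other bidders are unchanged, and so is $f_i(t)A_i(t)+f_i(t')A_i(t')$. The first move lowers $A_i(t)$ and the second raises it, so suitable $\lambda,\lambda'\in(0,1]$ preserve $A$. But $\E\|x(v)\|^2$ strictly decreases, a contradiction.
\end{proof}

\begin{lemma}\label{lem:box}
If $\cA$ is box-integer, then for every $\theta\in[0,1]$, every target has a $(\theta,\sigma)$-rounding with $\sigma^2=e^{-\theta(D-1)/12}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cells}, and let $b^Q\ge0$ be the coordinatewise minimum of $X_Q$. Condition the priors on the cell $Q$. By~(i), the polytope $\conv X_Q-b^Q$ is binary, and its integer points are $X_Q-b^Q$. By~(iii), the conditional interim allocation of $x-b^Q$ is a target for it. Round this target by Lemma~\ref{lem:binary}, independently in each cell, and add $b^Q$ back.

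The resulting rule is monotone within cells by construction, and across cells by~(ii). The multiplicative bounds on the mean survive adding $b^Q$ and averaging over cells.

Let $\delta_j(B)$ be the analogue of $\delta_j$ for the prior conditioned on the block $B$. The quantity $\hat A_i(t)$ is a sum of independent terms, one for each cell with $t\in Q_i$, with weights $\prod_{j\ne i}f_j(Q_j)$. Hence
\[
\Var\hat A_i(t)\le\prod_{j\ne i}\ \sum_{B}f_j(B)^2\Bigl(1-\frac{\theta\,\delta_j(B)}{12}\Bigr),
\]
where $B$ ranges over the blocks of bidder $j$. Now $f_j(B)(1-\delta_j(B))=\max_{s\in B}f_j(s)\le1-\delta_j$. So the $j$-th factor is at most
\[
\Bigl(1-\frac\theta{12}\Bigr)\sum_Bf_j(B)^2+\frac\theta{12}(1-\delta_j)\sum_Bf_j(B)\le1-\frac{\theta\delta_j}{12}.\qedhere
\]
\end{proof}

\subsection{Packing Polytopes}

In the packing case we let a few of the bids choose among integral rules, and give nothing to a bidder who may affect this choice.

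\begin{lemma}\label{lem:packing}
If $\cA$ is packing, then for every target $A$ and $\theta\in(0,1]$ there is a random monotone integral rule such that $\E\hat A=e^{-\theta}A$ and $\Var\hat A_i(t)\le c^2e^{-\theta(D-1)/6}$ for all $i,t$.
\end{lemma}

\begin{proof}
Let $\kappa=\tanh(\theta/2)\ge\theta/3$. A \emph{pattern} $z\in\{0,1,*\}^n$ with $k$ stars has weight $m(z)=(1-\kappa)^k\kappa^{n-k}$. List the patterns in increasing order of $T_z/m(z)$. Label each pattern with an independent monotone integral rule $Y_z$, drawn from the rounding of Lemma~\ref{lem:arbitrary} with zero bias. The mean interim allocation of $Y_z$ is thus $A$.

Say that $z$ \emph{fits} $v$ at $j$ if $z_j\in\{*,h_j(v_j)\}$. Let $z^i(v)$ be the first pattern that fits $v$ at all $j\ne i$. With $z=z^i(v)$, define
\[
\hat a_i(v)=\begin{cases}(Y_z(v))_i&\text{if } z_i=*,\\ 0&\text{otherwise.}\end{cases}
\]
This rule is monotone, because $z^i(v)$ does not depend on $v_i$. If $z^i(v)$ has a star in position $i$, it is the first pattern $z(v)$ that fits $v$ everywhere. So $\hat a(v)$ is obtained from $Y_{z(v)}(v)$ by setting some coordinates to zero, and it lies in $X$.

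The pattern $z^i(v)$ is the winner of a race. Its coordinates are independent. For $j\ne i$, coordinate $j$ is a star with probability $1-\kappa$, and equals $h_j(v_j)$ otherwise. Coordinate $i$ is a star with probability $(1-\kappa)/(1+\kappa)=e^{-\theta}$. This gives the mean.

For two profiles, the sum of minima in Lemma~\ref{lem:races}(c) equals $(1-\kappa)^d$, where $d$ counts the bidders $j\ne i$ with $h_j(v_j)\ne h_j(v_j')$. By~\eqref{eq:cut} and~\eqref{eq:variance}, the variance is at most $c^2\prod_{j\ne i}(1-\kappa\delta_j/2)\le c^2e^{-\theta(D-1)/6}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

For Point~1, use Lemma~\ref{lem:arbitrary} with $\theta=0$ and the payments of Lemma~\ref{lem:payments}. Then $\E\hat A=A$, so $\E\hat U=U$ and $\E\hat P=P$. The statement on convex objectives follows from Jensen's inequality.

For Point~2, take $\theta=\varepsilon/2$. In case~(a), Lemma~\ref{lem:box} or Lemma~\ref{lem:packing} gives a rounding with $\sigma^2\le c^2e^{-\varepsilon(D-1)/24}$. In case~(b), Lemma~\ref{lem:arbitrary} gives one with $\sigma^2\le c^2e^{-\varepsilon^2(D-1)/(264c^2)}$. Both bounds are at most $c^2e^{-3\Lambda}$, so Lemma~\ref{lem:selection} applies.

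For Point~3, let all values be uniform on $\{1,2\}$. Split the bidders into two non-empty groups $S$ and $S'$, and let
\[
\cA=\{a\in[0,1]^n:\ a_i+a_j\le1\text{ for all } i\in S,\ j\in S'\}.
\]
These are the constraints of a bipartite graph, so they are totally unimodular. Giving everyone $1/2$ for free is BIC.

Take an integral DSIC auction, let $\chi(v)$ indicate that some bidder in $S$ is served, and let $\mu=\E\chi$. A bidder who is served at value $1$ is also served at value $2$. If she belongs to $S$, then $\chi=1$ at both profiles; if she belongs to $S'$, then $\chi=0$ at both. Therefore
\[
\hat A_i(1)\le\mu-I_i/2\quad(i\in S),\qquad\hat A_j(1)\le1-\mu-I_j/2\quad(j\in S').
\]
If $\mu\notin[1/4,3/4]$, the objective is at most $1/4$. Otherwise, add the inequality of the most influential bidder to that of any bidder in the other group. By~\eqref{eq:kkl}, the objective is at most $1/2-C_0\ln n/(16n)$. \qed

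\section{Application: Selling Flows with Service Guarantees}\label{sec:application}

Consider a capacitated network in which bidder $i$ wants to send a publicly known demand along a fixed path. A request is either served in full or rejected. Let $\cA$ be the convex hull of the indicator vectors of the sets of requests that fit together. This polytope is binary and packing. On a directed tree with unit demands and integer capacities, the constraint matrix is a network matrix and hence totally unimodular~\cite{Schrijver}. In that case $\cA$ is the fractional feasibility space studied in~\cite{GH}.

Suppose that a regulator imposes lower bounds on the interim allocations, for example a minimum probability of service for every customer. The best auction that obeys them may need lotteries. In a large market the operator can do almost as well without them.

\begin{theorem}
In the flow setting with independent, finitely supported values, let $M$ be a BIC auction with $\Rev(M)\ge0$. Let $\varepsilon,\gamma\in(0,1]$ and $D\ge1+18\,\varepsilon^{-1}\ln(3n/\gamma)$, and put $W=\sum_i\E v_i$. Then there is a deterministic DSIC auction $\hat M$ such that
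\[
\Rev(\hat M)\ge(1-\varepsilon)\Rev(M)-2\gamma W,\qquad\SW(\hat M)\ge(1-\varepsilon)\SW(M)-\gamma W,
\]
and $\hat A_i(t)\ge(1-\varepsilon)A_i(t)-\gamma$ for all $i,t$.
\end{theorem}

\begin{proof}
Multiply all allocations and payments of $M$ by $e^{-\varepsilon}\ge1-\varepsilon$. This gives a feasible BIC auction $M'$. Lemma~\ref{lem:packing}, with $\theta=\varepsilon$, provides a $(0,\sigma)$-rounding of the interim allocation of $M'$, with $\sigma^2=e^{-\varepsilon(D-1)/6}\le e^{-3\Lambda}$. By Lemma~\ref{lem:selection}, some integral DSIC auction $(0,\gamma)$-matches $M'$. Taking expectations and summing over the bidders gives the bounds on revenue and welfare.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:payments}}\label{app:payments}

Fix bidder $i$, with values $t_1<\dots<t_K$, and let $d_k=t_{k+1}-t_k$. The BIC constraints between adjacent values give
\[
d_kA_i(t_k)\le U_i(t_{k+1})-U_i(t_k)\le d_kA_i(t_{k+1}).
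\]
So $A_i$ is non-decreasing, and there is $\lambda_k\in[0,1]$ with
\[
U_i(t_{k+1})-U_i(t_k)=d_k\bigl((1-\lambda_k)A_i(t_k)+\lambda_kA_i(t_{k+1})\bigr).
\]
Given a monotone rule $\hat a$, define
\[
\hat u_i(t_k,v_{-i})=U_i(t_1)+\sum_{l<k}d_l\bigl((1-\lambda_l)\hat a_i(t_l,v_{-i})+\lambda_l\hat a_i(t_{l+1},v_{-i})\bigr)
\]
and charge $\hat p_i(v)=v_i\hat a_i(v)-\hat u_i(v)$. The utility $\hat u_i$ is non-negative. For $t<t'$, monotonicity gives
\[
(t'-t)\,\hat a_i(t,v_{-i})\le\hat u_i(t',v_{-i})-\hat u_i(t,v_{-i})\le(t'-t)\,\hat a_i(t',v_{-i}),
\]
and these are the two DSIC constraints between $t$ and $t'$. Taking expectations over $v_{-i}$ gives the stated formula, with non-negative weights that sum to $t_k-t_1\le t_k$.

For the last claim, let $\Delta=\varepsilon A_i(t)+\gamma$. As $A_i$ is non-decreasing, $|\hat A_i(s)-A_i(s)|\le\Delta$ for all $s\le t$. Hence $|\hat U_i(t)-U_i(t)|\le t\Delta$. The bound on payments follows from $P_i(t)=tA_i(t)-U_i(t)$. \qed

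\section{Proof of Lemma~\ref{lem:races}}\label{app:races}

The variables $T_\omega/q(\omega)$ are independent and exponential, with rates $q(\omega)$ that sum to one. This gives~(a).

For~(b), the definition of the two winners gives $T_\omega q(\omega')<T_{\omega'}q(\omega)$ and $T_{\omega'}q'(\omega)<T_\omega q'(\omega')$. Multiply these inequalities.

For~(c), call the two random variables $Z$ and $Z'$. Let $S=\{\omega:q(\omega)>q'(\omega)\}$ and $S'=\Omega\setminus S$. Define $Z_0$ in the same way as $Z$, but with the race restricted to $S$, and set $Z_0=0$ if $q(S)=0$. Define $Z_0'$ likewise from $Z'$, using $S'$ and $q'$. Then $Z_0$ and $Z_0'$ depend on disjoint sets of clocks and labels, so they are independent. By~(a), $\Pr[Z\ne Z_0]\le q(S')$ and $\Pr[Z'\ne Z_0']\le q'(S)$. All four variables lie in $[0,c]$, so
\begin{align*}
\Cov(Z,Z')&=\Cov(Z-Z_0,Z')+\Cov(Z_0,Z'-Z_0')\\
&\le c\,\E|Z-Z_0|+c\,\E|Z'-Z_0'|\le c^2\bigl(q(S')+q'(S)\bigr).
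\end{align*}
Finally, $q(S')+q'(S)=\sum_\omega\min\{q(\omega),q'(\omega)\}$. \qed

\end{document}
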